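# RECURSIVE RELATIVE REGRESSION UNDER AN ARBITRARY PROPORTION OF MULTIPLICATIVE OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of relative regression estimators is commonly tested by multiplying some responses by a coefficient. We develop the minimax theory of this experiment. The clean responses are bounded away from zero and infinity. All but a proportion $\alpha$ of them are multiplied by arbitrary positive factors that do not depend on the clean data, so the regression function is identifiable only up to a constant factor. We estimate the normalized function from $O(\log n)$ recursive kernel sums. Under $\beta$-Hölder smoothness, the estimator attains the outlier-free pointwise rate $n^{-\beta/(2\beta+1)}$ for every fixed $\alpha>0$. The outliers cost a factor exponential in $1/\alpha$, which is unavoidable. When $\alpha=\alpha_n\to0$, uniform consistency is possible if and only if $\alpha_n=n^{-o(1)}$, and we find the exact logarithmic asymptotics of the minimax risk. For $\alpha_n=(\log n)^{-\kappa}$ this risk is $n^{-\beta/(2\beta\max(1,\kappa)+1)+o(1)}$. The results also hold for classical regression. With independent additive errors, a nonconstant regression function and a clean majority, the constant factor can be estimated consistently as well.

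2020 *Mathematics Subject Classification.* Primary 62G08; Secondary 62G35, 62C20.

*Key words and phrases.* Relative regression, recursive estimation, multiplicative outliers, minimax rate, almost complete convergence.

## 1. Introduction

Nonparametric regression predicts a response from a covariate without a parametric model. For positive responses, relative error criteria are often recommended as a protection against aberrant values. Recursive procedures are recommended when the data arrive sequentially. We ask how much protection is possible, and whether a recursive procedure can provide it.

Let $(T_i,Y_i)_{i\ge1}$ be independent copies of a real pair $(T,Y)$ with $Y>0$. Let $f$ be the density of $T$, and put $g_j(t)=f(t)\,\mathbb E(Y^j\mid T=t)$. The minimizer of $\mathbb E[Y^\lambda(Y-r)^2\mid T=t]$ is
$$r(t)=\frac{g_{\lambda+1}(t)}{g_\lambda(t)}.\tag{1.1}$$
Throughout, $\lambda\in\{-2,0\}$ is fixed. The value $\lambda=0$ gives classical regression, and $\lambda=-2$ gives the relative regression of Park and Stefanski (1998) [10].

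Jones et al. (2008) [7] introduced kernel estimators of the relative regression function. Using the weights of Amiri (2010) [1], Lessak, Mezhoud and Mohdeb (2025) [9] proposed the recursive version
$$\widehat r^{\,l}_n(t)=\frac{\sum_{i\le n}h_i^{-l}\,Y_i^{-1}K\big((t-T_i)/h_i\big)}{\sum_{i\le n}h_i^{-l}\,Y_i^{-2}K\big((t-T_i)/h_i\big)}\tag{1.2}$$
and studied its almost complete convergence on clean data. Their evidence for robustness is a simulation in which some responses are multiplied by a coefficient that grows with $n$.

We turn that experiment into a model. We observe $(T_i,Z_i)_{i\le n}$, where
$$Z_i=\xi_iY_i,\qquad \#\{i\le n:\ \xi_i=1\}\ge\alpha n.\tag{1.3}$$
The factors $\xi_i>0$ are unknown and do not depend on the clean sample. They may be large, small or moderate, may all be different, and may change with $n$.

One constant is necessarily lost. Suppose that the factors are i.i.d., equal to $2$ with small probability and to $1$ otherwise. Then $Z$ could itself be a clean response, and its regression function is a constant multiple of $r$. Our target is therefore the *profile*
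$$\rho(t)=\frac{r(t)}{\bar r},\qquad \bar r=\frac{\mathbb EY^{\lambda+1}}{\mathbb EY^{\lambda}},\tag{1.4}$$
where $\bar r$ is the best constant predictor.

The usual estimators do not recover the profile. If many factors are tiny and of widely different orders, the sums in (1.2) are dominated by one outlier, which changes with the window. Large factors have the same effect on the Nadaraya–Watson estimator. A local median estimates a quantile, which need not be proportional to $r$.

Nonparametric regression under Huber or adversarial contamination is studied in [5] and [14]. For additive outliers that do not depend on the data, d'Orsi, Novikov and Steurer (2021) [4] obtained the optimal error, of order $\alpha^{-1}\sqrt{d/n}$, in a $d$-dimensional linear model. The closest work is that of Diakonikolas, Karmalkar, Park and Tzamos (2023) [3]. They estimate the difference between the means of two laws of bounded variance, both convolved with the same unknown noise, which has an atom of mass $\alpha$. Their sample size for accuracy $\varepsilon$ is exponential in $1/\varepsilon$. Taking logarithms does not reduce our problem to these. The whole conditional law of $\log Y$ may vary with $t$, and (1.1) depends on its exponential moments.

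Our estimator replaces the exponents $-1,-2$ in (1.2) by imaginary ones. It has two parameters: a bandwidth $h\in(0,1]$ and a power of two $Q\ge4$. For $n\ge2$ let
$$\nu=\lceil\log_2n\rceil,\qquad I_n=\{i:\ 2^\nu/Q<i\le n\},\qquad N=\#I_n,$$
and, for $\omega\in\{0,1/Q,2/Q,\dots,\nu\}$,
$$A_n(\omega)=\frac1{Nh}\sum_{i\in I_n}K\Big(\frac{t-T_i}{h}\Big)Z_i^{\mathrm i\omega},\qquad B_n(\omega)=\frac1N\sum_{i\in I_n}Z_i^{\mathrm i\omega}.\tag{1.5}$$
The parameters $h,Q$ are kept constant on each epoch $2^{\nu-1}<n\le2^\nu$. Within an epoch,
$$A_{n+1}(\omega)=A_n(\omega)+\frac1{N+1}\Big[\frac1hK\Big(\frac{t-T_{n+1}}h\Big)Z_{n+1}^{\mathrm i\omega}-A_n(\omega)\Big],\tag{1.6}$$
and similarly for $B_n$. For fixed $Q$, each observation enters the sums of $\log_2Q$ epochs, which are updated in parallel. The state then consists of $O(\log n)$ numbers, and an update takes $O(\log n)$ operations.

For a finite measure $\sigma$ write $\varphi_\sigma(\omega)=\int e^{\mathrm i\omega x}\sigma(dx)$ and $M_\sigma(j)=\int e^{jx}\sigma(dx)$. For a function $G$ of the frequency put
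$$\|G\|=\max\Big\{\frac{|G(k/q)|}{k+q}:\ q=1,2,4,\dots,Q,\ \ k=0,1,\dots,q\nu\Big\}.$$
Let $\tau$ and $L$ be the constants of Section 2, and let $V=L\int|K|$. Consider the pairs $(a,b)$ of measures on the grid $\{\tau k/n:|k|\le n\}$ such that $a$ is real and signed, with total variation at most $V$, and $b$ is a probability measure. Let $(\widehat a,\widehat b)$ be the solution of least Euclidean norm of the convex program
$$\min_{a,b}\ \|A_n\varphi_b-B_n\varphi_a\|.\tag{1.7}$$
We propose the estimator
$$\widehat\rho_n(t)=\frac{\widehat\theta_{\lambda+1}}{\widehat\theta_\lambda},\qquad \widehat\theta_j=\frac{M_{\widehat a}(j)}{M_{\widehat b}(j)},\tag{1.8}$$
truncated to $[e^{-2\tau},e^{2\tau}]$ and set to $1$ if $\widehat\theta_\lambda=0$. The program is solved only when an estimate is requested, and it uses the data only through (1.5).

Criterion (1.7) is a form of the cross-relation method of blind channel identification of Xu et al. (1995) [13]. The means of $A_n$ and $B_n$ contain the same unknown factor, the characteristic function of the $\log\xi_i$. In deconvolution, a known characteristic function that stays away from zero does not slow the rate; see Hesse (1995) [6]. Here that function is unknown, and for $\alpha<1/2$ it can be negligible on long intervals. Lemmas 2.4 and 2.8 overcome this difficulty.

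Section 2 gives the rate of (1.8) and the minimax theory. Section 3 recovers the constant $\bar r$ in the additive model, and Section 4 concludes.

## 2. Main results

Fix a point $t$ and constants $\tau>0$, $\beta>0$, $L\ge2$. We use the following assumptions.

[A1]: $|\log Y|\le\tau$ almost surely.

[A2]: On $[t-1,t+1]$ we have $1/L\le f\le L$. On this interval, for $j=\lambda,\lambda+1$,
$$|g_j^{(k)}(u)-g_j^{(k)}(v)|\le L|u-v|^{\beta-k},$$
where $k$ is the largest integer smaller than $\beta$.

[A3]: $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int u^kK(u)\,du=0$ for all integers $1\le k<\beta$.

[A4]: $\xi_1,\dots,\xi_n$ are deterministic positive numbers, and at least $\alpha n$ of them equal $1$, where $0<\alpha\le1$.

Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $\tau,\beta,L,K$.

**Remark 2.1.**

- Assumption [A1] is stronger than the inverse moment condition of [9]. It concerns only the clean responses.
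- Smoothness is required only of the two functions in (1.1). The conditional law of $Y$ may be skewed or discrete, and may otherwise vary freely with the covariate.
- Random factors independent of the clean sample are covered by conditioning on them.
- For $\beta\le2$, the Epanechnikov kernel satisfies [A3].

**Theorem 2.2.** *If* [A1]–[A4] *hold and $Q\ge200(\tau+1)/\alpha$, then*
$$\mathbb E\Big|\frac{\widehat\rho_n(t)}{\rho(t)}-1\Big|\le Ch^\beta+\frac{e^{C/\alpha}}{\sqrt{nh}}.$$

*Proof.* Call a pair $(\sigma,\zeta)$ *admissible* if

- $\sigma$ is a real signed measure on $[-2\tau,2\tau]$ with total variation at most $1$;
- $\zeta$ is a probability measure on $\mathbb R$ with $\zeta\{0\}\ge\alpha/2$.

For such a pair put
$$\eta=\|\varphi_\sigma\varphi_\zeta\|,\qquad \mathcal M(\sigma)=\max_{j\in\{0,\pm1,\pm2\}}|M_\sigma(j)|.$$
The theorem follows by combining the next two lemmas. The first bounds the error by $\mathcal M(\sigma)$, and the second bounds $\mathcal M(\sigma)$ by $\eta$.

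**Lemma 2.3.** *Assume* [A1]–[A4] *and $Q\ge4/\alpha$. There is a random admissible pair such that*
$$\Big|\frac{\widehat\rho_n(t)}{\rho(t)}-1\Big|\le C\big(h^\beta+\mathcal M(\sigma)\big),\qquad \mathbb E\eta\le\frac C{\sqrt{nh}}.$$
*If also $Q\le n$ and $nh\ge\log n$, then $\mathbb P\big(\eta>C\sqrt{\log n/(nh)}\big)\le n^{-2}$.*

*Proof.* Let $\zeta=N^{-1}\sum_{i\in I_n}\delta_{\log\xi_i}$. At most $2n/Q\le\alpha n/2$ observations are omitted from $I_n$. Hence $N\ge n/2$ and $\zeta\{0\}\ge\alpha/2$.

Let $b^*$ be the law of $\log Y$, and let
$$a^*(\cdot)=\mathbb E\big[h^{-1}K((t-T)/h)\,\mathbf 1\{\log Y\in\cdot\}\big].$$
The total variation of $a^*$ is at most $V$, and
$$\mathbb EA_n=\varphi_{a^*}\varphi_\zeta,\qquad \mathbb EB_n=\varphi_{b^*}\varphi_\zeta.$$
Put $\Delta=\|A_n-\mathbb EA_n\|+V\|B_n-\mathbb EB_n\|$. For each feasible $(a,b)$, the criterion in (1.7) differs by at most $\Delta$ from
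$$\|(\varphi_{a^*}\varphi_b-\varphi_{b^*}\varphi_a)\varphi_\zeta\|.$$
When $(a,b)$ is obtained by rounding $(a^*,b^*)$ to the grid, this last quantity is at most $2V\tau/n$. Therefore
$$\sigma=\frac{a^**\widehat b-b^**\widehat a}{2V}$$
forms an admissible pair with $\zeta$, and $\eta\le\Delta/V+\tau/n$.

Each $A_n(\omega)$ and $B_n(\omega)$ is a mean of $N$ independent terms, bounded by $C/h$ and of variance at most $C/h$. The squared weights in the norm satisfy $\sum_q\sum_k(k+q)^{-2}\le4$, so $\mathbb E\Delta^2\le C/(nh)$. Bernstein's inequality and a union bound over the $Q\nu+1$ frequencies give the tail bound.

Finally, let $j\in\{\lambda,\lambda+1\}$ and $\theta_j=g_j(t)/\mathbb EY^j$. By Taylor's formula, [A2] and [A3], we have $|M_{a^*}(j)-g_j(t)|\le Ch^\beta$. Moreover,
$$\frac{M_{a^*}(j)}{M_{b^*}(j)}-\widehat\theta_j=\frac{2VM_\sigma(j)}{M_{b^*}(j)M_{\widehat b}(j)},$$
and the last denominator is at least $e^{-4\tau}$. Thus $|\widehat\theta_j-\theta_j|\le C(h^\beta+\mathcal M(\sigma))$. The first assertion follows because $c\le\theta_j\le C$, and both $\rho(t)=\theta_{\lambda+1}/\theta_\lambda$ and $\widehat\rho_n(t)$ lie in $[e^{-2\tau},e^{2\tau}]$. □

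The next lemma bounds an entire function from its values on a subset of the line. The use of a potential-theoretic majorant for this purpose goes back to Akhiezer and Levin; see [8, Chapter VIII]. We build the majorant from the outlier law itself.

**Lemma 2.4.** *If $Q\ge200(\tau+1)/\alpha$, every admissible pair satisfies*
$$\mathcal M(\sigma)\le e^{C/\alpha}(\eta+1/n).$$

*Proof.* Let $P_y$ denote convolution with the Poisson kernel $y/(\pi(x^2+y^2))$. We use the following classical fact ([2, Chapter 6], [8, Chapter III]). If $G\not\equiv0$ is entire, of exponential type at most $\gamma$, and grows at most polynomially on $\mathbb R$, then $\log|G|$ is Poisson integrable and
$$\log|G(x\pm\mathrm iy)|\le\gamma y+P_y\log|G|(x),\qquad y>0.\tag{2.1}$$

*Step 1: normalization.* Let $F=\varphi_\sigma$, which we may assume is not identically zero. Let $q\le Q$ be the least power of two with $q\ge200(\tau+1)/\alpha$, and put
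$$E=\{x\in q^{-1}\mathbb Z:\ \operatorname{Re}\varphi_\zeta(x)\ge\alpha/4\}.$$
Since $F(-x)=\overline{F(x)}$ on $\mathbb R$, the definition of the norm gives
$$|F(x)|\le\frac{4q}{\alpha}(1+|x|)\,\eta,\qquad x\in E\cap[-\nu,\nu].\tag{2.2}$$
Set
$$\eta_1=\frac{6q\eta}{\alpha}+2^{-\nu},\qquad W(x)=(1+x^2)\Big(1+\frac{4x^2}{\nu^2}\Big)^\nu,\qquad R(x)=\frac{|F(x)|^2}{\eta_1^2W(x)}.$$
Then $R\le1$ on all of $E$. For $|x|\le\nu$ this follows from (2.2), and for $|x|>\nu$ from $|F|\le1$ and $W\ge4^\nu$. Also $R(x)\to0$ as $|x|\to\infty$.

*Step 2: a mean value inequality.* Put $s=2/q$ and define the averaging operator
$$\Pi u(x)=\frac1\pi\int_0^\pi P_{s\sin\theta}\,u\,(x+s\cos\theta)\,d\theta.$$
The function $G(z)=F(z)F(-z)-\eta_1^2W(z)$ is entire of type at most $4\tau$. Let $x$ be real with $G(x)\neq0$. Put $\iota(x)=1$ if $G$ has a zero within distance $1/q$ of $x$, and $\iota(x)=0$ otherwise. Jensen's formula on the circle of radius $s$ about $x$, followed by (2.1), gives
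$$\log|G(x)|+\iota(x)\log2\le4\tau s+\Pi\log|G|(x).$$
For $d>0$, the Poisson integral of $\log(1+x^2/d^2)$ at height $y$ is $2\log(|x+\mathrm iy+\mathrm id|/d)$. Applying this with $d=1$ and $d=\nu/2$, we get
$$\Pi\log W\le\log W+6s,\qquad P_y\log W(0)\le6y.\tag{2.3}$$
Let $u=\log|R-1|=\log|G|-\log(\eta_1^2W)$. Since $(4\tau+6)s\le\alpha/16$,
$$\Pi u(x)-u(x)\ge\iota(x)\log2-\alpha/16.\tag{2.4}$$

*Step 3: the majorant.* Let $\psi$ be the piecewise linear function that interpolates $\operatorname{Re}\varphi_\zeta$ on $q^{-1}\mathbb Z$. With $\Lambda(x)=(1-|x|)_+$, Poisson summation gives
$$\sum_{k\in\mathbb Z}e^{\mathrm ikz}\Lambda(x-k)=\sum_{l\in\mathbb Z}\Big(\frac{\sin(z/2+\pi l)}{z/2+\pi l}\Big)^2e^{\mathrm i(z+2\pi l)x}.$$
The coefficients on the right are nonnegative and sum to $1$. For $z=0$ only the constant term remains. Replace $(x,z)$ by $(qx,z/q)$, integrate against $\zeta$ and take real parts. This shows that
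$$\psi(x)=\int\cos(xz)\,\zeta_1(dz)$$
for a probability measure $\zeta_1$ with $\zeta_1\{0\}\ge\alpha/2$.

We have $\Pi[\cos(z\,\cdot)]=\chi(z)\cos(z\,\cdot)$, where
$$\chi(z)=\frac1\pi\int_0^\pi e^{-s|z|\sin\theta}\cos(sz\cos\theta)\,d\theta.$$
By concavity, $1-e^{-s|z|\sin\theta}\ge(1-e^{-s|z|})\sin\theta$. Hence $1-\chi(z)\ge\frac2\pi(1-e^{-s|z|})$. Define
$$w(x)=\int_{z\ne0}\frac{1-\cos xz}{1-\chi(z)}\,\zeta_1(dz).$$
The integrand is nonnegative and at most $C(1+|x|/s)$. So $w$ is continuous and nonnegative, and $w(0)=0$. Tonelli's theorem gives
$$\Pi w-w=\psi-\zeta_1\{0\}\le\psi-\alpha/2\tag{2.5}$$
and, for $y\in\{1,2\}$,
$$P_yw(0)=\int_{z\neq0}\frac{1-e^{-y|z|}}{1-\chi(z)}\,\zeta_1(dz)\le\frac{\pi y}{2s}\le\frac{\pi q}2.\tag{2.6}$$

*Step 4: a maximum principle.* The function $v=\max(u,0)$ is continuous and vanishes wherever $R\le2$, so it has compact support. We claim that $v\le w/2$.

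Otherwise $v-w/2$ attains a positive maximum at some $x$. There $R(x)>2$ and $v(x)=u(x)$. Since $\Pi$ is an average and $v\ge u$, (2.4) and (2.5) give
$$0\ge\Pi\Big(v-\frac w2\Big)(x)-\Big(v-\frac w2\Big)(x)\ge\iota(x)\log2-\frac\alpha{16}-\frac12\Big(\psi(x)-\frac\alpha2\Big).$$
If $\psi(x)<\alpha/4$, the right side exceeds $\alpha/16$, a contradiction.

If $\psi(x)\ge\alpha/4$, a point of $E$ lies within $1/q$ of $x$. At that point $R\le1$, while $R(x)>2$, so $G$ vanishes between them. Then $\iota(x)=1$, and the right side is at least $\log2-\frac1{16}-\frac12>0$. This is again a contradiction.

*Step 5: conclusion.* We have shown that $R\le2e^{w/2}$, that is,
$$2\log|F|\le\log(2\eta_1^2)+\log W+w/2\quad\text{on }\mathbb R.$$
In particular $|F(0)|\le\sqrt2\,\eta_1$. For $y\in\{1,2\}$, we apply (2.1) to $F$ and use (2.3) and (2.6) to get $|F(\pm\mathrm iy)|\le C\eta_1e^{\pi q/8}$. Since $M_\sigma(j)=F(-\mathrm ij)$, $q\le C/\alpha$ and $2^{-\nu}\le1/n$, the lemma follows. □

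This proves Theorem 2.2. □

Using the tail bound of Lemma 2.3 in place of the bound on $\mathbb E\eta$, we obtain almost complete convergence.

**Corollary 2.5.** *Assume* [A1]–[A3], *and fix $\alpha>0$. Suppose that $200(\tau+1)/\alpha\le Q\le n$ for large $n$ and that $h\asymp(\log n/n)^{1/(2\beta+1)}$. Then, for a constant $C_\alpha$ that also depends on $\alpha$ and on the constants in the choice of $h$,*
$$\sum_n\ \sup_{\xi}\ \mathbb P\Big(|\widehat\rho_n(t)-\rho(t)|>C_\alpha\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}\Big)<\infty,$$
*where the supremum is over all factors satisfying* [A4].

**Remark 2.6.** For $\beta=2$ this is the rate $(\log n/n)^{2/5}$ stated in [9] for clean data. It holds for the profile even when 99% of the responses are aberrant.

The value of $\alpha$ need not be known. The choice $Q\asymp\log n$ serves every fixed $\alpha$, with $O(\log^2n\,\log\log n)$ stored numbers.

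To predict $Y$ one needs only the additional scalar $\bar r$. If about $n^{2\beta/(2\beta+1)}$ verified copies of $Y$ are available, even without covariates, their empirical moments estimate $\bar r$ with no loss in rate.

We now show that these results are optimal, and we let the clean proportion tend to zero. Define
$$\mathcal R_n(\alpha)=\inf_{\widetilde\rho}\ \sup\ \mathbb E\Big|\frac{\widetilde\rho}{\rho(t)}-1\Big|.$$
The infimum is over all estimators, recursive or not. The supremum is over all laws and factors satisfying [A1], [A2] and [A4].

**Theorem 2.7.**

(i) *For every fixed $\alpha\in(0,1]$ and all sufficiently large $n$,*
$$c\,e^{c/\alpha}\,n^{-\beta/(2\beta+1)}\le\mathcal R_n(\alpha)\le e^{C/\alpha}\,n^{-\beta/(2\beta+1)}.$$

(ii) *For a sequence $\alpha_n\in(0,1]$, we have $\mathcal R_n(\alpha_n)\to0$ if and only if $\log(1/\alpha_n)=o(\log n)$.*

(iii) *Suppose that $\log(1/\alpha_n)=o(\log n)$, and put*
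$$\ell_n=\log\frac e{\alpha_n},\qquad p_n=\frac{\log n}{\ell_n},\qquad \kappa_n=\max\Big(1,\frac{\ell_n}{\log p_n}\Big).$$
*Then*
$$\log\mathcal R_n(\alpha_n)\sim-\frac{\beta\log n}{2\beta\kappa_n+1}.$$
*The maximal risk of* (1.8) *has the same logarithmic asymptotics if* [A3] *holds, $\log h\sim-\log n/(2\beta\kappa_n+1)$ and $Q\ge\alpha_n^{-1}\log^2n$.*

For $\alpha_n=(\log n)^{-\kappa}$ we have $\kappa_n\to\max(1,\kappa)$. The outlier-free exponent thus survives down to $n/\log n$ clean observations, and deteriorates continuously as $\kappa$ increases beyond $1$. For each $\kappa$, the optimal exponent is attained with a state of polylogarithmic size.

*Proof.* In the setting of (iii) we drop the index $n$ and write
$$\delta=n^{-\beta/(2\beta\kappa+1)},\qquad D=\log(1/\delta).$$
Then $p\to\infty$, $\log n=(2\kappa+1/\beta)D$ and $\kappa D\asymp\log n$. Also $D/\log p\asymp p\ell/\max(\ell,\log p)$, which lies between $cp/\log p$ and $Cp$. Hence
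$$\frac D{\log p}\to\infty,\qquad \frac{D}{\log p}=O(\log n),\qquad\log\frac D{\log p}\sim\log p.\tag{2.7}$$
We need a second stability bound and a lower bound.

**Lemma 2.8.** *In the setting of* (iii), *let $Q\ge\alpha^{-1}\log^2n$ and $0<\varepsilon<1/2$. For all large $n$, every admissible pair satisfies*
$$\mathcal M(\sigma)\le\delta^{1-2\varepsilon}\,(1+\delta^{-\kappa}\eta).$$

*Proof.* In this proof constants may depend on $\varepsilon$, and all estimates are uniform over admissible pairs. Let $q$ be the least power of two with $q\ge\alpha^{-1}\log^2n$. Define $F$ and $E$ as before with this $q$, so that (2.2) holds. We shall interpolate $F$ at well-chosen points of $E$.

*Step 1: $E$ contains one large cluster or many separated ones.* For integers $\Omega\ge1$ and $y$, put
$$S_\Omega(y)=\frac1q\sum_{x\in q^{-1}\mathbb Z}\Lambda\Big(\frac{x-y}\Omega\Big)\Big(\operatorname{Re}\varphi_\zeta(x)-\frac\alpha4\Big).$$
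This is the integral of $\cos(yz)$ times a Fejér kernel against the positive measure $\zeta-\frac\alpha4\delta_0$. The kernel is nonnegative and equals $\Omega$ at $0$. Therefore
$$S_\Omega(y)\le S_\Omega(0),\qquad S_\Omega(0)\ge\alpha\Omega/4.$$
The terms of the sum are at most $1$, and they are nonpositive off $E$. So the interval $(y-\Omega,y+\Omega)$ contains at least $qS_\Omega(y)$ points of $E$.

Let $M=\lceil8/\varepsilon^2\rceil$ and $U=\lfloor p^{(1-\varepsilon)/M}\rfloor$. Piecewise linear interpolation gives
$$S_{U\Omega}(0)=\sum_{|l|<U}\Lambda(l/U)\,S_\Omega(l\Omega),\qquad\sum_{|l|<U}\Lambda(l/U)=U.$$
Call $l$ *heavy* if $|l|<U$ and $S_\Omega(l\Omega)\ge\alpha\Omega/8$. Let $H_\Omega$ be the number of heavy indices. The other indices contribute at most $\alpha U\Omega/8\le S_{U\Omega}(0)/2$. Hence
$$S_{U\Omega}(0)\le2H_\Omega S_\Omega(0).$$
Consider the scales $\Omega=1,U,\dots,U^{M-1}$.

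*Case (a): $H_\Omega<3M$ at all these scales.* Then $S_1(0)\ge(6M)^{-M}\alpha U^M/4\ge c\alpha p^{1-\varepsilon}$. We use the single interval $(-1,1)$ and set
$$\varrho=1,\qquad\gamma=c\alpha p^{1-\varepsilon},\qquad k=J=\Big\lfloor\frac{(1-\varepsilon)D}{\log p}\Big\rfloor.$$

*Case (b): $H_\Omega\ge3M$ at some scale.* Choose $M$ heavy indices that are congruent modulo $3$. We use the $M$ intervals $(l\Omega-\Omega,l\Omega+\Omega)$, which are at mutual distance at least $\Omega$, and set
$$\varrho=U\Omega\le p^{1-\varepsilon},\qquad\gamma=\frac{\alpha\Omega}8,\qquad k=\Big\lceil\frac{2D}{\varepsilon M\log p}\Big\rceil,\qquad J=Mk.$$

In both cases the intervals lie in $[-\varrho,\varrho]\subset[-\nu,\nu]$, and each contains at least $q\gamma$ points of $E$. By (2.7), $q\gamma\ge c\log^2n\ge k$ for large $n$, and $\log J\sim\log p$.

*Step 2: interpolation.* In each interval take every $\lfloor q\gamma/k\rfloor$-th point of $E$, so as to obtain $k$ nodes spaced by at least $\gamma/(2k)$. This gives $J$ nodes in all. The product of the distances from a node to the other nodes of its interval is at least
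$$\Big(\frac\gamma{2k}\Big)^{k-1}\min_{0\le i<k}i!\,(k-1-i)!\ \ge\Big(\frac\gamma{4e}\Big)^{k-1}.$$
Let $z=-\mathrm ij$ with $|j|\le2$. Every node is within $3\varrho$ of $z$, and $\gamma\le3\varrho$. So every Lagrange basis polynomial has modulus at most $(C\varrho/\gamma)^k(3U)^{J-k}$ at $z$.

In the strip $|\operatorname{Im}z|\le2$ we have $|F^{(J)}|\le e^{4\tau}(2\tau)^J$. By the Hermite–Genocchi formula, the interpolation remainder at $z$ is at most $e^{4\tau}(6\tau\varrho)^J/J!$.

Finally $Jq(1+\nu)/\alpha=n^{o(1)}=e^{o(\kappa D)}$. Together with (2.2), these bounds give $\mathcal M(\sigma)\le X_1\eta+X_2$, where
$$X_1=e^{o(\kappa D)}(C\varrho/\gamma)^k(3U)^{J-k},\qquad X_2=(C\varrho/J)^J.$$

Recall that $\ell\le\kappa\log p$. In case (a),
$$\log X_1\le(1-\varepsilon)(\kappa-1+\varepsilon)D+o(\kappa D),\qquad\log X_2=-(1-\varepsilon+o(1))D.$$
In case (b), $X_1\le e^{o(\kappa D)}\alpha^{-k}(CU)^J$, so
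$$\log X_1\le\frac{4\kappa D}{\varepsilon M}+o(\kappa D)\le\varepsilon\kappa D,\qquad\log X_2\le-(2+o(1))D.$$
Since $\kappa\ge1$, in both cases $\log X_1\le(\kappa-1+2\varepsilon)D$ and $\log X_2\le-(1-2\varepsilon)D$ for large $n$. □

**Lemma 2.9.** *There is $C_1\ge1$ such that, for all $\alpha\in[9/n,1]$ and all integers $k\ge1$,*
$$\mathcal R_n(\alpha)\ge c\min\Big\{(C_1k)^{-k},\ \big[n\,(C_1k\alpha)^{2k}\big]^{-\beta/(2\beta+1)}\Big\}.\tag{2.8}$$

*Proof.* We use Le Cam's two-point method [12, Chapter 2]. Define $h\le1$ by setting $h^\beta$ equal to the minimum in (2.8).

*Step 1: two clean laws.* Let
$$s=\tau/k,\qquad\sigma=(\delta_s-\delta_0)^{*k},\qquad\mu=\tfrac12\delta_0+2^{-k-1}|\sigma|.$$
Then $\mu$ is a probability measure on $[0,\tau]$, and $M_\sigma(j)=(e^{js}-1)^k$. In particular,
$$d:=\max\big(|M_\sigma(\lambda)|,|M_\sigma(\lambda+1)|\big)\ge(c/k)^k.$$
Fix a smooth $\phi$ supported in $[-1,1]$, with $|\phi|\le1$, $\phi(0)=1$ and $\int\phi=0$. Let $T$ be uniform on $[t-1,t+1]$. Given $T=u$, let $\log Y$ have law $\mu$ under the first hypothesis, and law
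$$\mu+\vartheta\,\phi\big((u-t)/h\big)\,\sigma,\qquad\vartheta=c_1h^\beta/d,$$
under the second.

We have $\vartheta\le(Ck)^kh^\beta\le2^{-k-1}$ if $C_1$ is large, so these are probability measures. Both hypotheses satisfy [A1], and they satisfy [A2] if $c_1$ is small. They give $Y$ the same marginal law, and hence the same $\bar r$.

The two values of $r(t)$ differ by at least $c\vartheta d\ge ch^\beta$. For $\lambda=0$ the difference is exactly $\vartheta d$. For $\lambda=-2$ it is at least
$$c\vartheta\,|M_\sigma(-2)M_\mu(-1)-M_\sigma(-1)M_\mu(-2)|.$$
The claim then follows from $M_\mu(-2)\le M_\mu(-1)$, $M_\mu(-1)\ge e^{-\tau}$ and $M_\sigma(-2)/M_\sigma(-1)=(1+e^{-s})^k\ge1+e^{-\tau}$.

*Step 2: outliers that hide the difference.* We construct a law $\zeta$ such that
$$\zeta\{0\}\ge\min(1,2\alpha),\qquad|\sigma*\zeta|\le(C\alpha)^k\,\mu*\zeta.\tag{2.9}$$
If $\alpha$ exceeds a fixed small constant, $\zeta=\delta_0$ works, because $|\sigma|\le2^{k+1}\mu$. Otherwise let
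$$H(x)=\int_0^1(1-u)^2\cos(ux)\,du=\frac{2(x-\sin x)}{x^3}\asymp\frac1{1+x^2}.$$
The polynomial $u^k(1-u)^2$ vanishes at $0$ and $1$, and its first two derivatives are $O(k^2)$ on $[0,1]$. Two integrations by parts therefore give $|H^{(k)}(x)|\le Ck^2/(1+x^2)$.

Put $\gamma=C_2\alpha\le1$ and
$$\zeta\{ls\}=H(\gamma l)/\Sigma\quad(l\in\mathbb Z),\qquad\Sigma=\sum_lH(\gamma l)\asymp1/\gamma.$$
If $C_2$ is large, $\zeta\{0\}\ge2\alpha$. By the mean value theorem for finite differences, there is $y\in[l-k,l]$ with
$$|(\sigma*\zeta)\{ls\}|=\gamma^k|H^{(k)}(\gamma y)|/\Sigma\le Ck^4\gamma^k\,\zeta\{ls\}.$$
Here we used $1+\gamma^2l^2\le2(1+k^2)(1+\gamma^2y^2)$. Since $\mu*\zeta\ge\zeta/2$, (2.9) follows.

*Step 3: testing.* Draw the $\log\xi_i$ independently from $\zeta$. By (2.9), the likelihood ratio of one observation differs from $1$ by at most $\vartheta(C\alpha)^k$. It equals $1$ outside the event $|T-t|\le h$, which has probability $h$. The Kullback–Leibler divergence between the two samples is thus at most
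$$nh\vartheta^2(C\alpha)^{2k}\le nh^{2\beta+1}(C'k\alpha)^{2k}\le(C'/C_1)^{2k}\le1/8$$
for large $C_1$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under one of the hypotheses, any estimator therefore has relative error at least $ch^\beta$ with probability at least $3/8$.

By Chernoff's bound, the factors violate [A4] with probability at most $e^{-\alpha n/4}\le1/8$. Conditioning on the factors, we find a deterministic choice satisfying [A4] for which the error probability is at least $1/4$. □

We can now complete the proof of the theorem.

*Part* (i). The upper bound is Theorem 2.2 with $h\asymp n^{-1/(2\beta+1)}$. For the lower bound take $k=\lfloor1/(eC_1\alpha)\rfloor$ in (2.8), so that $(C_1k\alpha)^{2k}\le e^{-2k}$. If this integer is $0$, then $\alpha\ge c$ and we take $k=1$.

*Part* (iii). The stated bandwidth gives $h^\beta=\delta^{1+o(1)}$ and $(nh)^{-1/2}=\delta^{\kappa+o(1)}$. By Lemmas 2.3 and 2.8, the maximal risk of (1.8) is at most $\delta^{1-2\varepsilon+o(1)}$ for every $\varepsilon\in(0,1/2)$.

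For the lower bound, if $\kappa=1$, then (2.8) with $k=1$ gives $\mathcal R_n\ge c\delta$. If $\kappa>1$, take $k=\lceil D/\log p\rceil$. Then $k\ell\ge\kappa D$, and $k\log(eC_1k)\sim D$ by (2.7). Hence $(C_1k)^{-k}=\delta^{1+o(1)}$ and
$$\log\big[n(C_1k\alpha)^{2k}\big]=\log n+2k\log(eC_1k)-2k\ell\le\big(2+1/\beta+o(1)\big)D.$$
Both terms in (2.8) are therefore at least $\delta^{1+o(1)}$.

*Part* (ii). Sufficiency follows from (iii), because $D\to\infty$. Conversely, suppose that $\alpha_n\le n^{-\gamma}$ along a subsequence, for some $\gamma\in(0,1)$. Fix $k>1/(2\gamma)$. Since $\mathcal R_n$ is nonincreasing in $\alpha$, (2.8) gives
$$\mathcal R_n(\alpha_n)\ge\mathcal R_n(n^{-\gamma})\ge c(C_1k)^{-k}$$
for large $n$ in that subsequence. □

## 3. Application to the additive model

The simulations in [9] apply multiplicative outliers to data from the model
$$Y=m(T)+\epsilon,\qquad\mathbb E\epsilon=0,\qquad\epsilon\text{ independent of }T.\tag{3.1}$$
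Here the errors act by addition and the outliers by multiplication. We show that this difference determines the missing constant, without any verified response and without knowledge of the law of $\epsilon$.

**Theorem 3.1.** *Assume* (3.1), [A1] *and* [A3]. *Suppose that $f$ is continuous and positive on $[t-1,t+1]$, and that $m$ is continuous and nonconstant there. Fix $\alpha>1/2$. There is an estimator $\widehat r_n(t)$, depending on $\tau$ and $\alpha$ and computed from polylogarithmically many recursive sums, such that for every $\varepsilon>0$*
$$\sup_\xi\ \mathbb P\big(|\widehat r_n(t)-r(t)|>\varepsilon\big)\to0,$$
*where the supremum is over all factors satisfying* [A4].

*Proof.* *Step 1: construction.* Let $t_1=t,t_2,\dots$ be dense in $(t-1,t+1)$, and fix $\alpha'\in(1/2,\alpha)$. Let $\Theta$ be the set of triples $\theta=(\text{law of }\epsilon,(m_j)_{j\ge1},\zeta)$ such that

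- $\epsilon$ is centered, and $m_j+\epsilon\in[e^{-\tau},e^\tau]$ almost surely for every $j$;
- $\zeta$ is a law on the circle $\mathbb R/2\pi\tau\mathbb Z$ with $\zeta\{0\}\ge\alpha'$.

With the weak and product topologies, $\Theta$ is compact and metrizable. Write $\mu_j$ for the law of $\log(m_j+\epsilon)$. The following maps are continuous on $\Theta$:
$$\Phi_{jk}(\theta)=\varphi_{\mu_j}(k/\tau)\,\varphi_\zeta(k/\tau),\qquad r(\theta)=\frac{M_{\mu_1}(\lambda+1)}{M_{\mu_1}(\lambda)}.$$

Take $h\asymp n^{-1/2}$ and $Q\asymp\log n$. For $1\le j,k\le\nu$, let $\widehat\Phi_{jk}=A_n(k/\tau)/A_n(0)$, where (1.5) is computed at the point $t_j$. Set $\widehat\Phi_{jk}=0$ if the denominator vanishes. Let $\widehat\theta$ be a measurable minimizer over $\Theta$ of
$$\sum_{j,k=1}^{\nu}2^{-j-k}\min\big(1,|\widehat\Phi_{jk}-\Phi_{jk}(\theta)|\big),$$
and put $\widehat r_n(t)=r(\widehat\theta)$.

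*Step 2: reduction to identifiability.* Let $\theta_n$ consist of the true error law, the values $m(t_j)$, and the empirical law of $(\log\xi_i)_{i\in I_n}$ on the circle. Since $Q\to\infty$, we have $\theta_n\in\Theta$ for large $n$.

The sums (1.5) have variance $O(1/(nh))$, and $f$ and $m$ are continuous. Hence, for each $j,k$, $\widehat\Phi_{jk}-\Phi_{jk}(\theta_n)\to0$ in probability, uniformly over the factors. By the definition of $\widehat\theta$, the same holds for $\Phi_{jk}(\widehat\theta)-\Phi_{jk}(\theta_n)$.

By compactness, it now suffices to prove the following. Let $\theta\in\Theta$ have the true error law, $m_j=m(t_j)$, and any $\zeta$. If $\theta'\in\Theta$ satisfies $\Phi_{jk}(\theta')=\Phi_{jk}(\theta)$ for all $j,k$, then $\mu_1'=\mu_1$.

*Step 3: identifiability.* We have $|\varphi_\zeta(k/\tau)|\ge2\alpha'-1>0$. So the Fourier transform of $\mu_j*\mu_1'-\mu_j'*\mu_1$ vanishes on $\tau^{-1}\mathbb Z$. This measure is supported in an interval of length $4\tau<2\pi\tau$, and is therefore zero. Its exponential moments give constants $c_l>0$ such that
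$$\mathbb E(m_j+\epsilon)^l=c_l\,\mathbb E(m_j'+\epsilon')^l\qquad\text{for all }j,l\ge1.$$
The case $l=1$ says that $m_j=c_1m_j'$. Since the $m_j$ take infinitely many values,
$$\mathbb E(x+\epsilon)^l=c_l\,\mathbb E(x/c_1+\epsilon')^l$$
is an identity of polynomials in $x$. The leading coefficients give $c_l=c_1^l$. The constant terms then show that the bounded variables $\epsilon$ and $c_1\epsilon'$ have the same moments, and hence the same law. Thus $\mu_j$ is the translate of $\mu_j'$ by $\log c_1$.

For fixed $\omega$, the function $x\mapsto\mathbb E(x+\epsilon)^{\mathrm i\omega}$ is analytic on $(-\operatorname{ess\,inf}\epsilon,\infty)$, and its modulus tends to $1$ at infinity. The values $m_j$ have an accumulation point in this interval, so $\varphi_{\mu_j}(\omega)\ne0$ for some $j$. Dividing the equality $\Phi_{jk}(\theta')=\Phi_{jk}(\theta)$ by such a value shows that $\zeta'$ is the rotation of $\zeta$ by $\log c_1$.

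Both laws have mass greater than $1/2$ at $0$, so $\log c_1\in2\pi\tau\mathbb Z$. As $|\log c_1|\le2\tau$, we conclude that $c_1=1$. □

## 4. Conclusion

For clean responses bounded away from zero and infinity, a fixed proportion of multiplicative outliers that do not depend on the data costs one scale factor and a larger constant in the risk. However close that proportion is to one, the relative and classical regression profiles can be estimated recursively at Stone's outlier-free rate [11]. The constant must grow exponentially in $1/\alpha$. When the clean proportion tends to zero, the minimax exponent is $\beta/(2\beta\kappa_n+1)$, and uniform consistency requires $n^{1-o(1)}$ clean observations.

We have not determined the best coefficient of $1/\alpha$ in the exponent, the rate in Theorem 3.1, or the minimax rates for unbounded clean responses. Our constants are not optimized, and the numerical performance of (1.8) remains to be studied.
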